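# THE COST OF DROPPING MOMENT CONDITIONS IN PARTIAL LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

Consider the model $Y=W\beta+\eta(X)+\varepsilon$, where the regression function is bounded and the residuals are iid, independent of the covariates, with an arbitrary unknown distribution. We show that the responses can be transformed, up to a vanishing error in total variation, into responses from the same model with exponentially tailed residuals on any scale $\sigma_n\gg\log n$. No smoothness is needed, and no transformation does this for all residual distributions on a scale $o(\log n)$. For linear contrasts, given bounds on the regression function and on the central part of the residual distribution, the cost is smaller: up to constants, the residual variance is replaced by $E\min(\varepsilon^2,k_n^2)$, where $k_n\sim\log n/\log\log n$. In an additive model without smoothness, this gives the minimax order over every class defined by a bound on truncated second moments. In that model we also find the minimax order for each known symmetric stable law. For standard Cauchy residuals the minimax risk is asymptotic to $4\pi^{-2}n^{-1}\log\log n$.

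*Key words and phrases.* Partial linear model, infinite variance, comparison of experiments, blind deconvolution, minimax risk, stable distribution.

## 1. Introduction.

Let the responses $Y_1,\dots,Y_n$ satisfy

$$Y_i=\theta_i+\varepsilon_i,\qquad \theta_i=W_i\beta+\eta(X_i),\tag{1}$$

where the $\varepsilon_i$ are iid with distribution $G$ and independent of the covariates $(W_i,X_i)$. The parameter of interest is $\beta$.

The usual estimators of $\beta$ are linear in the responses, and their theory requires a finite residual variance [Robinson (1988), Speckman (1988), Cattaneo, Jansson and Newey (2018)]. Bhattacharya and Zhao (1997) attained the information bound without any moment. Their main assumptions are that $X$ is scalar, that $\eta$ and the covariate density are Lipschitz, and that $G$ is symmetric with finite Fisher information. Their construction matches observations with nearby covariates, so it depends on smoothness. This leaves a general question. Is finite variance ever more than a convenience of least squares, and if so, how much is lost without it?

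Three lines of work bear on this question. First, local medians turn heavy-tailed regression into approximately Gaussian regression when the regression function is smooth [Brown, Cai and Zhou (2008), Cai and Zhou (2009)]. Second, Lou, Bresler and Pananjady (2024) use signed kernels to convert certain known location families, such as the Laplace and the uniform, into others. Third, truncation is used when the residuals have mean zero and a moment of order between 1 and 2. The minimax rates in that formulation lose a power of $n$ [Sun, Zhou and Fan (2020)], and Tajdini, Lee, Scarlett and Jamieson (2026) give a general reduction of such linear regression problems to the finite-variance case. We know of no earlier reduction that covers an arbitrary unknown $G$ and an arbitrary bounded regression function.

Our goal is to show that, for a bounded regression function, the loss is at most of about logarithmic order, and that some loss is unavoidable. Write

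$$V_G(t)=E\min(\varepsilon^2,t^2),\qquad k_n=\min\{k\ge1:k^k\ge n\}\sim\frac{\log n}{\log\log n}.$$

The paper is arranged as follows.

1. In Section 2 we construct a transformation of the responses that leaves $\beta$, $\eta$ and the covariates unchanged and makes the residuals exponentially tailed on any scale $\sigma_n\gg\log n$. It uses no knowledge of $G$, and any procedure, linear or not, can be applied to its output. Section 3 shows that the order $\log n$ cannot be reduced.
2. In Section 4 we replace any linear contrast $\sum v_iY_i$ by an estimator for which $V_G(k_n)$ plays the part of the variance, up to constants. This estimator needs bounds on the $\theta_i$ and on the central part of $G$.
3. In Section 5 we show that $V_G(k_n)/n$ is the minimax order in an additive model with bounded measurable components, over the laws whose truncated second moments are at most those of $G$. A $\sqrt n$ rate is possible there if and only if $G$ has finite variance.
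4. In Section 6 we treat known symmetric stable laws in the same model. The loss is not monotone in the index $\alpha$. It is absent for $\alpha<1$ and greatest at $\alpha=\sqrt2$.

The lower bounds use rough nuisance functions, so they do not conflict with the theorem of Bhattacharya and Zhao.

## 2. A transformation to light-tailed residuals.

We use two conditions.

**CONDITION A1.** The pairs $(W_i,X_i)$ are independent. The residuals are iid with distribution $G$ and independent of the covariates.

**CONDITION A2.** $|\theta_i|\le M$ for all $i$.

Fixed designs are included, and $X_i$ may take values in any measurable space. The distribution $G$ need not have a density, a center of symmetry or any moment.

For a finite signed measure $\nu$ on $R$, let $\|\nu\|=|\nu|(R)$ and $\|\nu\|_K=\sup_x|\nu(-\infty,x]|$. Then $\|\nu*\nu'\|\le\|\nu\|\|\nu'\|$ and $\|\nu*\nu'\|_K\le\|\nu\|_K\|\nu'\|$. Powers of measures are convolution powers, and $\delta_x$ is the unit mass at $x$. The letters $c,C$ denote positive constants that may change from line to line.

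Fix $n\ge2$ and $a\ge1$, and put

$$\sigma=a^2\log n,\qquad m=\lceil2\log_2n\rceil,\qquad T=3ma.$$

Thus $T/\sigma\le C/a$. Let $U$ be the uniform distribution on $[-a,a]$. For a probability measure $F$, define

$$d(F)=\int\min(2,|t|/a)\,F(dt),\qquad N(F)=U^m*\sum_{j=0}^{m-1}(\delta_0-F)^j,\qquad \kappa(F)=U^m*N(F).$$

The sum is a truncated Neumann series for the inverse of $F$, a device of deconvolution going back to van Cittert (1931).

**LEMMA 2.1.** *Let $F,F',\mu$ be probability measures for which $d\le1/2$.*

(a) *$\kappa(F)$ has total mass 1 and $\|\kappa(F)\|\le2$.*

(b) *$\|\kappa(F)-\kappa(F')\|_K\le4\|F-F'\|_K$.*

(c) *If $F=G*\mu$, then $\|\kappa(F)*G-\kappa(\mu)\|\le4n^{-2}$.*

**PROOF.** Since $\|U-U*\delta_t\|=\min(2,|t|/a)$, the measure $D=U*(\delta_0-F)$ has norm at most $1/2$. It has total mass 0, and

$$N(F)=\sum_{j<m}U^{m-j}*D^j,\qquad N(F)*F=U^m-D^m.$$

Hence $N(F)$ has total mass 1, and

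$$\|N(F)\|\le2,\qquad\|N(F)*F-U^m\|\le2^{-m}\le n^{-2}.\tag{2}$$

This gives (a). If $D'$ corresponds to $F'$, telescoping gives $\|D^j-D'^j\|_K\le j2^{1-j}\|F-F'\|_K$. Summing over $j$ gives (b). Part (c) follows from (2) and the identity

$$\kappa(F)*G-\kappa(\mu)=N(F)*G*\{U^m-N(\mu)*\mu\}+N(\mu)*\{N(F)*F-U^m\}.\qquad\square$$

Part (c) is the main point. If $\mu$ is the distribution of the $\theta_i$, the responses reveal $F=G*\mu$, but not $G$. Deconvolving by $F$ nevertheless removes $G$, and leaves a measure $\kappa(\mu)$ of bounded support.

Let $\lambda_\sigma(y)=(2\sigma)^{-1}e^{-|y|/\sigma}$ and $\chi_T(x)=\max(-T,\min(x,T))$. Define

$$K_F(y\mid x)=\int\lambda_\sigma\big(y-\chi_T(x+t)\big)\,\kappa(F)(dt).\tag{3}$$

If $d(F)\le1/2$, Lemma 2.1(a) shows that this integrates to 1 in $y$ and that

$$\left|\frac{K_F(y\mid x)}{\lambda_\sigma(y)}-1\right|\le2(e^{T/\sigma}-1).\tag{4}$$

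For $T/\sigma\le1/5$ the right side is less than $1/2$, so (3) is a probability density.

Let $F_n$ be the empirical distribution of the responses. If $d(F_n)\le1/2$ and $T/\sigma\le1/5$, draw $Y_i^*$ from $K_{F_n}(\cdot\mid Y_i)$, independently for $i=1,\dots,n$. Otherwise set $Y_i^*=0$. The transformation uses only the responses and the number $a$.

**THEOREM 1.** *Suppose that Conditions* A1 *and* A2 *hold. There is a nonrandom density $g^*$, depending on the model, with $\sup|g^*/\lambda_\sigma-1|\le C/a$ and the following property. If the $\varepsilon_i^*$ are iid with density $g^*$ and independent of the covariates, then the total variation distance between the laws of*

$$(W_i,X_i,Y_i^*)_{i\le n}\qquad\text{and}\qquad\big(W_i,X_i,\ W_i\beta+\eta(X_i)+\varepsilon_i^*\big)_{i\le n}$$

*is at most*

$$C\left\{\frac1n+\frac1a+E\min\left(1,\frac{M+|\varepsilon|}a\right)\right\}.\tag{5}$$

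*The constant $C$ is absolute. In particular, if $\sigma=\sigma_n$ and $\sigma_n/\log n\to\infty$, the distance tends to 0 for every $G$ and $M$, uniformly in $\beta$, $\eta$ and the design.*

**PROOF.** Let $\mu$ be the average of the laws of the $\theta_i$. Then $F=G*\mu$ is the average of the laws of the $Y_i$. Both $d(F)$ and $d(\mu)$ are at most $d_0=E\min\{2,(M+|\varepsilon|)/a\}$. We may assume $d_0\le1/2$ and $T/\sigma\le1/5$, since otherwise the claim is trivial with $g^*=\lambda_\sigma$. Then $M\le a/2$.

The measure $\kappa(\mu)$ is supported in $\{|t|\le2ma+(m-1)M\}$. So no clipping occurs in $K_\mu(y\mid\theta)$ when $|\theta|\le M$, and

$$K_\mu(y\mid\theta)=g^*(y-\theta),\qquad g^*:=\lambda_\sigma*\kappa(\mu).$$

By (4), $g^*$ is a density satisfying the stated bound.

First draw $Y_i^\circ$ independently from $K_F(\cdot\mid Y_i)$. Given the covariates, the $Y_i^\circ$ are independent, with densities

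$$\int\lambda_\sigma\big(y-\chi_T(\theta_i+t)\big)\,\{\kappa(F)*G\}(dt).$$

By Lemma 2.1(c), the $i$th density is within $4n^{-2}$ of $g^*(y-\theta_i)$ in $L^1$. The joint laws therefore differ by at most $4/n$.

It remains to compare $Y^*$ with $Y^\circ$. Markov's inequality gives $P\{d(F_n)>1/2\}\le2d_0$. For each $y$, the function $t\mapsto\lambda_\sigma(y-\chi_T(t))/\lambda_\sigma(y)$ has total variation at most $CT/\sigma$. When $d(F_n)\le1/2$, integration by parts and Lemma 2.1(b) thus give

$$|K_{F_n}(y\mid x)-K_F(y\mid x)|\le Ca^{-1}\|F_n-F\|_K\,\lambda_\sigma(y)$$

for all $x,y$. As $K_F\ge\lambda_\sigma/2$, the squared Hellinger distance between these densities is at most $Ca^{-2}\|F_n-F\|_K^2$. Given the original data, the two product laws then differ in total variation by at most $Ca^{-1}\sqrt n\,\|F_n-F\|_K$.

Finally, $E\|F_n-F\|_K\le Cn^{-1/2}$ for any independent observations, by symmetrization and the maximal inequality for a simple random walk. Adding the three errors gives (5). $\square$

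**COROLLARY 1.** *Consider a family of designs and pairs $(\beta,\eta)$ satisfying Conditions* A1 *and* A2 *with a common $M$, and closed under multiplication of $(\beta,\eta)$ by numbers in $(0,1]$. Suppose that $\hat\beta_n-\beta=O_p(r_n)$, uniformly over the family and over residual densities between $\lambda_1/2$ and $2\lambda_1$. If $\sigma_n/\log n\to\infty$, then for every $G$,*

$$\sigma_n\hat\beta_n(Y^*/\sigma_n)-\beta=O_p(\sigma_nr_n)$$

*uniformly over the family.*

**PROOF.** Up to the error (5), the responses $Y_i^*/\sigma_n$ follow model (1) with parameters $(\beta,\eta)/\sigma_n$ and, for large $n$, a residual density in the stated range. $\square$

**REMARK 1.** The proof of Theorem 1 uses only the boundedness of the $\theta_i$, so it applies to any regression model satisfying the two conditions. The density $g^*$ need not have mean zero. This is harmless for procedures that are unchanged when a constant is added to all responses.

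**REMARK 2.** If $G$ is known, the new residuals can be made Gaussian, with standard deviation $O((\log n)^{3/2})$. Choose a fixed $a$ with $d(G)\le1/2$, and let $U$ be centered normal with variance $a^2$. Then (2) still holds for $F=G$. In (3), use $N(G)$ for $\kappa(F)$, take $T=M+2ma$, and replace $\lambda_\sigma$ by the centered normal density with standard deviation $\sigma=CT\sqrt{\log n}$.

For large $C$ this kernel is positive on $|y|\le\sigma^2/(10T)$, as in (4), and has absolute mass $O(n^{-2})$ elsewhere. Its normalized positive part therefore maps $\theta+\varepsilon$ to within $O(n^{-2})$ of $\mathscr N(\theta,\sigma^2+ma^2)$ in total variation, for $|\theta|\le M$.

## 3. Optimality of the logarithmic scale.

Consider a sequence of randomized maps $Y\mapsto Y^*$ from $R^n$ to $R^n$. Say that it *has scale $\sigma_n$ at $G$* if, uniformly over fixed $\theta\in\{0,1\}^n$, the law of $Y^*$ is within $o(1)$ in total variation of the law of $\theta+\varepsilon^*$, for some iid $\varepsilon_i^*$ of variance at most $\sigma_n^2$. The law of $\varepsilon_i^*$ may depend on $n$, $\theta$ and $G$. Every such $\theta$ occurs in (1), with $\beta=0$ and distinct fixed $X_i$.

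By Theorem 1, if $\sigma_n/\log n\to\infty$, one sequence of maps has scale $\sigma_n$ at every $G$.

**THEOREM 2.** *If $\liminf\sigma_n/\log n=0$, no sequence of randomized maps has scale $\sigma_n$ at every $G$ having a density with finite Fisher information.*

Our lower bounds rest on the following elementary form of analytic continuation, proved in the Appendix. Put $C_0=(32e)^2$.

**LEMMA 3.1.** *Let $h(z)=\sum_{j\ge0}c_jz^j$ with $|c_j|\le A$, and let $0<r\le1/2$. If $|h|\le\delta$ on a subset of $[0,r]$ of measure at least $r/2$, then for every integer $k\ge1$,*

$$\max_{j\le k}|c_j|\le(C_0/r)^k\delta+A(C_0r)^k.$$

**PROOF OF THEOREM 2.** Suppose that such maps exist. We may assume $\sigma_n\ge1$. Choose $n_1<n_2<\cdots$ with $\sigma_{n_l}\le2^{-l}\log n_l$, and work along this subsequence. Let $f$ be the mixture, with weights $2^{-l}$, of the centered Cauchy densities with scales $\log n_l\ge1$. Then $|f'|\le f$, so

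$$\ell_j(y):=f(y-j)/f(y)\le e^j,\qquad j\ge0.$$

Let $r=1/(C_0e^2)$. For $0\le t\le r/e$, put

$$\mu_t=\frac{\delta_0+t\delta_1}{1+t},\qquad g_t(y)=(1+t)\sum_{j\ge0}(-t)^jf(y-j).$$

We have $\int g_t=1$, $g_t\ge2f/3$ and $|g_t'|\le2f$. Thus $g_t$ is a density with finite Fisher information. Also $g_t*\mu_t=f$.

Draw the $\theta_i$ independently from $\mu_t$ and the residuals from $g_t$. The law of $(Y,Y^*)$ does not depend on $t$. Given $(Y,Y^*)$, the $\theta_i$ are independent Bernoulli variables with means

$$p_t(Y_i)=\frac{t\,g_t(Y_i-1)}{(1+t)f(Y_i)}=-\sum_{j\ge1}(-t)^j\ell_j(Y_i).$$

Let $D_i=Y_i^*-\bar Y^*$. The assumption on the maps gives, for each $t$,

$$n^{-1}\sum D_i^2=O_p(\sigma_n^2),\qquad n^{-1}\sum\theta_iD_i=\frac t{(1+t)^2}+O_p(\sigma_nn^{-1/2}).\tag{6}$$

By Chebyshev's inequality given $(Y,Y^*)$, the second relation also holds with $p_t(Y_i)$ in place of $\theta_i$. Put $m_j=n^{-1}\sum_i\ell_j(Y_i)D_i$. Since $t/(1+t)^2=-\sum_jj(-t)^j$, we obtain, for each $t$,

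$$P\Big\{\Big|\sum_{j\ge1}(-t)^j(m_j-j)\Big|>n^{-1/3}\Big\}\to0.$$

The law of the $m_j$ is free of $t$. By Fubini's theorem, with probability tending to 1 the series is at most $n^{-1/3}$ in absolute value on half of $[0,r/e]$. By (6), with probability tending to 1 we also have $|m_j-j|\le2e^j\log n$ for all $j$.

Apply Lemma 3.1 in the variable $z=et$, with $k=\lfloor c\log n\rfloor$ and $c\in(0,1)$ small. On these events,

$$\max_{1\le j\le k}|m_j-j|\le(eC_0/r)^kn^{-1/3}+2e^{-k}\log n\to0.$$

With $\bar\ell=k^{-1}\sum_{j=1}^k\ell_j$, it follows that

$$n^{-1}\sum_i\bar\ell(Y_i)D_i=(k+1)/2+o_p(1).\tag{7}$$

Now let $n=n_l$. For $|y|>2\log n$ we have $\bar\ell(y)\le4$. For $|y|\le2\log n$ we have $f(y)\ge2^{-l}/(5\pi\log n)$, while $\sum_jf(y-j)\le e$ because $|f'|\le f$. Thus $\bar\ell\le C2^l$. Since $E\bar\ell(Y_1)=1$, this gives $E\bar\ell(Y_1)^2\le C2^l$.

By (6) and the Cauchy–Schwarz inequality, the left side of (7) is $O_p(2^{l/2}\sigma_{n_l})=o_p(\log n_l)$. This is a contradiction. $\square$

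## 4. A distribution-matched estimator of a contrast.

In this section we condition on the covariates. An estimator of least-squares type has the form $\sum v_iY_i$, where $\sum v_i=0$ and the weights depend on the covariates. Its variance is $\|v\|^2\operatorname{Var}(\varepsilon)$, where $\|v\|$ is the Euclidean norm. We construct another estimator of the same target $\sum v_i\theta_i$, under the following condition.

**CONDITION B.** For a known $M$, the $\theta_i$ lie in an interval of length $2M$, and $P(|\varepsilon|\le M)\ge3/4$.

The observations with positive and negative weights form two samples, with weighted distributions of the form $G*\mu_+$ and $G*\mu_-$. These agree after each is convolved with the other's mixing measure. We therefore seek bounded random shifts that match the two samples, and report the difference of their means. The underlying identity is the cross-relation used in blind channel identification by Xu, Liu, Tong and Kailath (1995).

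By rescaling, take $M=1$. Put $k=k_n$ and $T=16k$. Fix a smooth $\zeta:[0,1]\to[0,1]$ with $\zeta(0)=0$ and $\zeta=1$ on $[1/2,1]$, and let

$$P(s)=\sum_{j=0}^{2k}\zeta\Big(\frac j{2k}\Big)\binom{2k}js^j(1-s)^{2k-j},\qquad u(x)=x\,P\left(\frac{\sin^2(x/T)}{(x/T)^2}\right).$$

**LEMMA 4.1.** *The function $u$ is bounded on $R$ and entire of exponential type at most $1/4$. It satisfies $|u(x)-x|\le2n^{-2}$ for $|x|\le2$, and $\|u^{(j)}\|_2^2\le CT^{3-2j}$ for $j=0,1,2$.*

**PROOF.** The function $s(z)=\sin^2z/z^2$ has type 2 and $P$ has degree at most $2k$, so $u$ has type at most $4k/T=1/4$.

We have $P(0)=0$. The first two derivatives of the Bernstein polynomial $P$ are bounded on $[0,1]$ by the suprema of those of $\zeta$. Since $s,s',s''$ are $O((1+z^2)^{-1})$ on $R$, the function $zP(s(z))$ and its first two derivatives are bounded by $C/(1+|z|)$. This gives boundedness and the norm estimates.

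Finally, $1-P(s)\le\binom{2k}k(1-s)^k\le\{4(1-s)\}^k$ and $1-s(z)\le z^2/3$. Hence $|u(x)-x|\le2k^{-2k}\le2n^{-2}$ for $|x|\le2$. $\square$

Write $(A_\nu h)(t)=\int h(t+x)\,\nu(dx)$. Let $v_i^\pm$ be the positive and negative parts of $v_i$, let $S=\sum v_i^+=\sum v_i^-$, and put

$$H_\pm(t)=\sum_iv_i^\pm u(Y_i+t).$$

Choose probability measures $\rho_+,\rho_-$ on $[-1,1]$ that minimize

$$\|A_{\rho_+}H_+-A_{\rho_-}H_-\|_\infty\tag{8}$$

to within $\|v\|/n$. The criterion is convex and weakly continuous, and the first suitable pair in a fixed countable dense set is a measurable choice. Define

$$\hat L_v=S\left\{\int x\,\rho_-(dx)-\int x\,\rho_+(dx)\right\},$$

with $\hat L_0=0$.

**THEOREM 3.** *Suppose that the residuals are iid, that Condition* B *holds and that $\sum v_i=0$. Then, with an absolute constant $C$,*

$$E\Big(\hat L_v-\sum v_i\theta_i\Big)^2\le C\|v\|^2\{V_G(Mk_n)+M^2n^{-2}\}.$$

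**PROOF.** Take $M=1$ and $v\neq0$. Adding a constant to all responses does not change (8), so we may assume $|\theta_i|\le1$. Let $\mu_\pm=\sum v_i^\pm\delta_{\theta_i}$. Then $EH_\pm=A_GA_{\mu_\pm}u$. Put

$$Z_\pm=H_\pm-EH_\pm,\qquad Z=\|Z_+\|_\infty+\|Z_-\|_\infty.$$

At the pair $(\mu_-/S,\mu_+/S)$ the expectations in (8) cancel, so the infimum of (8) is at most $Z$. For the selected pair, let

$$\nu=\rho_+*\mu_+-\rho_-*\mu_-,\qquad h=A_\nu u.$$

It follows that $\|A_Gh\|_\infty\le2Z+\|v\|/n$.

The function $h$ is bounded on $R$ and of type at most $1/4$. Bernstein's inequality [Boas (1954), Chapter 11] gives $\|h'\|_\infty\le\|h\|_\infty/4$. By Condition B,

$$\|h-A_Gh\|_\infty\le E\min(2,|\varepsilon|/4)\,\|h\|_\infty\le\tfrac34\|h\|_\infty.$$

Hence $|h(0)|\le4\|A_Gh\|_\infty$. The measure $\nu$ is supported in $[-2,2]$, has norm at most $2S\le\sqrt n\|v\|$, and has first moment $\sum v_i\theta_i-\hat L_v$. Since $h(0)=\int u\,d\nu$, Lemma 4.1 gives

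$$\Big|\hat L_v-\sum v_i\theta_i\Big|\le8Z+6\|v\|/n.\tag{9}$$

To bound $Z$, use independence and Lemma 4.1. For $j=0,1$,

$$\begin{aligned}E\|Z_\pm^{(j)}\|_2^2&\le\|v\|^2E\|u^{(j)}(\cdot+\varepsilon)-u^{(j)}\|_2^2\\&\le\|v\|^2E\min\big(\varepsilon^2\|u^{(j+1)}\|_2^2,\ 4\|u^{(j)}\|_2^2\big)\le C\|v\|^2T^{1-2j}V_G(T).\end{aligned}$$

Since $\|Z_\pm\|_\infty^2\le2\|Z_\pm\|_2\|Z_\pm'\|_2$, we get $EZ^2\le C\|v\|^2V_G(T)$. Now use (9) and $V_G(16k)\le256V_G(k)$. $\square$

For convex classes this gives a comparison with the Gaussian minimax risk. Fix the design, and let $\mathscr C$ be a convex set of pairs $(\beta,\eta)$, closed under adding constants to $\eta$. Let

$$\Omega=\sup\{\beta-\beta':(\beta,\eta),(\beta',\eta')\in\mathscr C,\ \|\theta-\theta'\|\le1\}.$$

For standard normal residuals the minimax squared error is of order $\Omega^2$ [Donoho (1994)].

**COROLLARY 2.** *If $\Omega<\infty$ and Condition* B *holds throughout $\mathscr C$, there is an estimator of $\beta$, depending on $G$ only through $M$, whose mean squared error over $\mathscr C$ is at most $C\Omega^2\{1+M^2n^{-2}+V_G(Mk_n)\}$.*

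**PROOF.** We use the duality behind Donoho's theorem. Convexity gives $\beta-\beta'\le\Omega+\Omega\|\theta-\theta'\|$ on $\mathscr C\times\mathscr C$. By the minimax theorem, there is a $v$ with $\|v\|\le\Omega$ such that $\beta-\beta'-\sum v_i(\theta_i-\theta_i')\le\Omega$ on $\mathscr C\times\mathscr C$. Closure under constants forces $\sum v_i=0$. Moreover, $\beta-\sum v_i\theta_i$ stays in an interval of length $\Omega$. Add its midpoint to $\hat L_v$ and apply Theorem 3. $\square$

**REMARK 3.** For every $G$ we have $V_G(t)=o(t^2)$. For fixed $G$ and $M$, the root mean squared error in Corollary 2 therefore exceeds the Gaussian one by a factor $o(\log n/\log\log n)$. The factor is bounded if $G$ has finite variance.

## 5. Minimax risk in an additive model.

We now take iid covariates and impose the following condition.

**CONDITION C.** (a) $X=(X^{(1)},X^{(2)})$ is uniform on $[0,1]^2$, and $W=\pm1$.

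(b) $q(X)=E(W\mid X)$ satisfies $|q|\le1/2$, and $E(W\mid X^{(1)})=E(W\mid X^{(2)})=0$.

(c) $|\beta|\le1$ and $\eta(X)=\eta_1(X^{(1)})+\eta_2(X^{(2)})$, where $\eta_1,\eta_2$ are measurable and bounded by 1 in absolute value.

The treatment is balanced with respect to each covariate separately, so $n^{-1}\sum W_iY_i$ is $\sqrt n$-consistent under finite variance. Also $E\operatorname{Var}(W\mid X)\ge3/4$, so the usual information bound does not rule out a $\sqrt n$ rate.

For a class $\mathscr G$ of residual distributions, let

$$\mathscr R_n(\mathscr G)=\inf_{\hat\beta}\sup E(\hat\beta-\beta)^2,$$

the supremum being over Condition C and $G\in\mathscr G$. We write $\mathscr R_n(g)$ when $\mathscr G$ consists of one known density $g$.

**THEOREM 4.** *Let $G_0\ne\delta_0$ be any distribution, and let $\mathscr G=\{G:V_G(t)\le V_{G_0}(t)\text{ for all }t\ge1\}$. Under Condition* C,

$$\mathscr R_n(\mathscr G)\asymp V_{G_0}(k_n)/n\qquad\text{as }n\to\infty,$$

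*with constants depending on $G_0$. In particular, $\mathscr R_n(\mathscr G)=O(1/n)$ if and only if $G_0$ has finite variance.*

We first relate the risk to nearly unbiased estimation from a single observation. Let $\mu$ now be the density of the sum of two independent uniform variables on $[-1,1]$. For a positive, continuously differentiable density $g$ with $|g'|\le Ag$, put

$$f=g*\mu,\qquad\|\psi\|_f^2=\int\psi^2f,\qquad m_\psi(s)=\int\psi(y)g(y-s)\,dy.$$

Note that $g(y-s)\le e^{4A}f(y)$ for $|s|\le2$. Define

$$B_n=\inf_{\psi\in L^2(f),\ c_0\in R}\left\{\|\psi\|_f+n^{1/8}\int_{-1}^1|m_\psi(s)-s-c_0|\,ds\right\}.\tag{10}$$

This is a relaxed form of the bound of Barankin (1949). The duality step below is akin to that of Polyanskiy and Wu (2019), and the use of fine random partitions follows Ritov and Bickel (1990).

**LEMMA 5.1.** *For fixed $A$, uniformly in such $g$,*

$$n\mathscr R_n(g)\ge(1-o(1))\min(B_n,\log n)^2.$$

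**PROOF.** Integrating $m_\psi(s)-s-c_0$ against $s$ shows that $B_n\ge c>0$.

If the function $s$ in (10) is replaced by a general element of $L^1[-1,1]$, the infimum defines a seminorm. By the Hahn–Banach theorem, some linear functional dominated by this seminorm takes the value $B_n$ at the function $s$. Dividing it by $B_n$, we obtain a function $\xi$ on $[-1,1]$ with

$$\int\xi=0,\qquad\int s\,\xi(s)\,ds=1,\qquad\|\xi\|_\infty\le Cn^{1/8},\qquad\int\frac{(g*\xi)^2}f\le B_n^{-2}.\tag{11}$$

Let $\tau=n^{-1/20}$, let $\mu_\tau(s)=\mu(s/(1-\tau))/(1-\tau)$, and put $\nu=\mu_\tau'+\xi$. Then $\|\mu_\tau'-\mu'\|_1\le C\tau$ and $\int\nu=\int s\nu(s)\,ds=0$. For large $n$, the function $\Psi(s)=\int_{-\infty}^s(s-x)\nu(x)\,dx$ therefore vanishes for $|s|\ge2-2\tau$.

Take a smooth density $\zeta$ supported in $[-\tau,\tau]$ with $|\zeta|+|\zeta''|\le C\tau^{-3}$, and define

$$q_1(a,b)=8\,\partial_a\partial_b\{\Psi(a+b)\zeta(a-b)\}=8\{\nu(a+b)\zeta(a-b)-\Psi(a+b)\zeta''(a-b)\}.$$

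The function being differentiated is supported inside $(-1,1)^2$, so $q_1$ integrates to zero in each variable. Also,

$$\tfrac14\int q_1(a,s-a)\,da=\nu(s).$$

For $|t|\le n^{-2/5}$ we have $|tq_1|\le Cn^{-1/8}\le1/2$ when $n$ is large.

Given an integer $L$, let $\eta_j(x)=2\{Lx+U_{j,\lfloor Lx\rfloor}\}-1$ for $j=1,2$. Here braces denote the fractional part, and the offsets $U_{j,l}$ are iid uniform on $[0,1]$. Put

$$\beta=t,\qquad q(X)=t\,q_1\big(\eta_1(X^{(1)}),\eta_2(X^{(2)})\big).$$

For every value of the offsets, $\eta_j(X^{(j)})$ is uniform on $[-1,1]$. Hence Condition C holds.

With probability at least $1-n^2/L$, no two observations share a cell of length $1/L$ in either coordinate. Given such $X_1,\dots,X_n$, and after averaging over the offsets, the pairs $(W_i,Y_i)$ are iid with density

$$f_t(w,y)=\tfrac12(f+wt\,g*\nu)(y-wt).$$

Its derivative in $t$ is

$$\tfrac w2\{g*\xi+g*(\mu_\tau'-\mu')-wt\,g'*\nu\}(y-wt).$$

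We have $|g*(\mu_\tau'-\mu')|\le C\tau f$ and $|g*\nu|+|g'*\nu|\le Cn^{1/8}f$. By (11), the Fisher information of $f_t$ is at most

$$I=(1+o(1))(B_n^{-1}+C\tau)^2\qquad\text{for }|t|\le n^{-2/5}.$$

The van Trees inequality [Gill and Levit (1995)], with the squared-cosine prior on this interval, bounds the Bayes risk below by $(nI+\pi^2n^{4/5})^{-1}$. Letting $L\to\infty$ proves the lemma. $\square$

If $g$ is analytic, an estimator that is nearly unbiased on $[-1,1]$ remains so on a growing interval. The next lemma uses this fact. For a signed measure $\gamma$, write $J(\gamma)=\int(g*\gamma)^2/f$.

**LEMMA 5.2.** *Consider either of the following cases.*

(a) *For fixed $A,p\ge1$, the density $g$, which may depend on $n$, is positive and extends to an entire function satisfying*

$$|g(x+z)|\le e^{AR^p}g(x)\qquad(x\text{ real},\ |z|\le R,\ R\ge1),\tag{12}$$

*and $T_n=\frac1{10}(\lfloor k_n/20\rfloor/A)^{1/p}$.*

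(b) *The density $g$ is standard Cauchy, and $T_n=(2b^2/\pi)\log\log n$ for a fixed $b\in(0,1)$.*

*Let $\gamma_n$ be signed measures on $[-T_n,T_n]$ with total mass 0, first moment 1 and $\|\gamma_n\|=O(1)$. Then*

$$n\mathscr R_n(g)\ge(1-o(1))\min\{J(\gamma_n)^{-1},\log^2n\}.$$

**PROOF.** In both cases $g'/g$ is bounded, in case (a) by Cauchy's estimate. By Lemma 5.1 we may assume $B_n\le\log n$. Choose $\psi,c_0$ attaining (10) to within a factor $1+1/n$, and let $\Delta(s)=m_\psi(s)-s-c_0$. Then

$$\|\psi\|_f+|c_0|\le C\log n,\qquad\int_{-1}^1|\Delta|\le2n^{-1/8}\log n.\tag{13}$$

It suffices to prove that $\Delta\to0$ uniformly on $[-T_n,T_n]$, for then

$$1+o(1)=\int m_\psi\,d\gamma_n=\int\psi\,(g*\gamma_n)\le(1+1/n)B_nJ(\gamma_n)^{1/2}.$$

In case (a), let $k=\lfloor k_n/20\rfloor$, $R=10T_n$ and $h(z)=\Delta(Rz)$. By (12) and (13), $h$ is entire and bounded by $Ce^k\log n$ on the unit disk. Also $|h|\le n^{-1/9}$ on half of $[0,1/R]$ for large $n$. By Lemma 3.1, its coefficients up to order $k$ are at most

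$$(C_0R)^kn^{-1/9}+Ce^k(C_0/R)^k\log n.$$

This tends to 0, because $R\to\infty$, $(C_0R)^k\le n^{1/20+o(1)}$ and $\log n=e^{o(k)}$. On $|z|\le1/10$ the remaining terms sum to at most $C(e/10)^k\log n\to0$. This proves the claim in case (a).

In case (b), for real $y$ and $|\operatorname{Im}s|\le b$,

$$|g(y-s)|\le Cg(y-\operatorname{Re}s)\le C|4+s^2|\,g(y).$$

The map $s=(4b/\pi)\operatorname{artanh}z$ takes the unit disk onto the strip $|\operatorname{Im}s|<b$. Hence $h(z)=\Delta(s)/(4+s^2)$ is analytic and bounded by $C\log n$ in the disk.

Let $r=1/(2C_0)$. By (13), $|h|\le n^{-1/9}$ on half of $[0,r]$ for large $n$. Take $k=\lfloor c\log n\rfloor$ with $c$ small. Lemma 3.1 shows that the coefficients up to order $k$ are $O(n^{-c'})$ for some $c'>0$. For real $|s|\le T_n$ we have $1-|z|\ge e^{-\pi T_n/(2b)}=(\log n)^{-b}$. Therefore

$$|h(z)|\le Ckn^{-c'}+C(\log n)^{1+b}\exp\{-k(\log n)^{-b}\}.$$

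This is $o(T_n^{-2})$, which proves the claim in case (b). $\square$

The loss of accuracy along a strip that is used in case (b) is a known feature of analytic continuation; see Trefethen (2020).

**PROOF OF THEOREM 4.** Write $V=V_{G_0}$. The function $V$ is nondecreasing, $V(1)>0$, and $V(t)/t^2$ decreases to 0.

For the upper bound choose $M\ge3$ with $V(M)/M^2\le1/4$. Then Condition B holds for every $G\in\mathscr G$. Take $v_i=(W_i-\bar W)/n$, so that $\|v\|^2\le1/n$. The target $\sum v_i\theta_i$ is a sample covariance of bounded variables with covariance $\beta$, and so $E(\sum v_i\theta_i-\beta)^2\le C/n$. Theorem 3 gives $\mathscr R_n(\mathscr G)\le CV(k_n)/n$.

For the lower bound, start with the density proportional to

$$\sum_{j=-1}^1\left\{\frac{\sin(x+j\pi/2)}{x+j\pi/2}\right\}^4.$$

It is of exact order $(1+|x|)^{-4}$ on the real line, and is bounded by $Ce^{4|y|}(1+|x|)^{-4}$ at $x+iy$. Rescale it to a density $g_0$ with variance at most $V(1)/4$. Then $g_0$, and every mixture of its translates, satisfies (12) with $p=1$ and a fixed $A$. Let $T=T_n\asymp k_n$ be as in Lemma 5.2(a).

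Let $H$ be the law of $\pm\min(|\varepsilon|,T)$, where $\varepsilon\sim G_0$ and the sign is independent and symmetric. Put

$$g=g_0*\sum_{j\ge0}\tfrac9{10}\,10^{-j}H^j.$$

The geometric number of summands has second moment less than $1/4$. Since $x\mapsto\min(|x|,t)$ is subadditive,

$$V_g(t)\le\tfrac12V(1)+\tfrac12V(t)\le V(t)\qquad(t\ge1).$$

Thus $g\in\mathscr G$. By construction $g*H\le10g$.

Take $\gamma_n(ds)=sH(ds)/V(T)$. It has mass 0, first moment 1 and norm at most $V(T)^{-1/2}=O(1)$. By the Cauchy–Schwarz inequality,

$$(g*\gamma_n)(y)^2\le\frac{10g(y)}{V(T)^2}\int s^2g(y-s)\,H(ds).$$

As $g\le Cf$, this gives $J(\gamma_n)\le C/V(T)$. Since $V(T)\asymp V(k_n)$ and $V(T)\le T^2\le\log^2n$ for large $n$, Lemma 5.2 completes the proof. $\square$

## 6. Stable residuals.

The least favorable densities in Theorem 4 are entire functions of exponential type. A particular known law can be easier than the class determined by its tails. We now find the minimax order for the symmetric stable densities $g_\alpha$, with characteristic functions $e^{-|\omega|^\alpha}$.

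**THEOREM 5.** *Under Condition* C, *with $g_\alpha$ known, as $n\to\infty$,*

$$\begin{aligned}\mathscr R_n(g_\alpha)&\asymp\frac1n&&\text{if }0<\alpha<1,\\ \mathscr R_n(g_1)&\sim\frac4{\pi^2}\,\frac{\log\log n}n,\\ \mathscr R_n(g_\alpha)&\asymp\frac1n\left(\frac{\log n}{\log\log n}\right)^{(\alpha-1)(2-\alpha)/\alpha}&&\text{if }1<\alpha<2.\end{aligned}$$

The upper bounds come from the following lemma, proved in the Appendix.

**LEMMA 6.1.** *Let $\varepsilon$ have density $g_\alpha$, and fix $M$ and $b>1$. There are functions $\psi_n$ such that, uniformly in $|\theta|\le M$, we have $E\psi_n(\theta+\varepsilon)=\theta+O(1/n)$ and*

$$E\psi_n(\theta+\varepsilon)^2\le\begin{cases}C,&0<\alpha<1,\\(4b^2/\pi^2+o(1))\log\log n,&\alpha=1,\\Ck_n^{(\alpha-1)(2-\alpha)/\alpha},&1<\alpha<2.\end{cases}$$

**PROOF OF THEOREM 5.** Take $M=3$. Since $E(W_1\theta_1)=\beta$, the estimator $n^{-1}\sum W_i\psi_n(Y_i)$ has bias $O(1/n)$ and variance at most $n^{-1}\sup_\theta E\psi_n(\theta+\varepsilon)^2$. This gives the upper bounds, on letting $b\downarrow1$ when $\alpha=1$.

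For the lower bounds we use three standard facts: $g_\alpha$ has finite Fisher information, it is a scale mixture of centered normal densities, and $g_\alpha(x)\asymp(1+|x|)^{-1-\alpha}$ [see Zolotarev (1986)]. For $\alpha<1$, the van Trees inequality in the submodel $\eta=0$, $q=0$ gives the order $1/n$.

Let $1<\alpha<2$ and $p=\alpha/(\alpha-1)$. Fourier inversion shows that $g_\alpha$ is entire, with $|g_\alpha(x+iy)|\le Ce^{C|y|^p}$. For $|x|\ge2|y|$, the mixture representation gives

$$|g_\alpha(x+iy)|\le g_\alpha\big((x^2-y^2)^{1/2}\big)\le Cg_\alpha(x).$$

For $|x|<2|y|$ we have $g_\alpha(x)\ge c(1+|y|)^{-3}$. A real shift of size at most $R$ changes $g_\alpha$ by at most a factor $C(1+R)^3$. These bounds imply (12).

In Lemma 5.2(a) we thus have $T=T_n\asymp k_n^{1/p}$. Take $\gamma_n(ds)=\frac32T^{-3}s\,ds$ on $[-T,T]$. Then $|g_\alpha*\gamma_n|\le CT^{-2}$ everywhere, and $|g_\alpha*\gamma_n|\le Cg_\alpha/T$ outside $[-2T,2T]$. Hence $J(\gamma_n)\le CT^{\alpha-2}$, which gives the stated order.

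Finally let $\alpha=1$, and let $T=T_n$ be as in Lemma 5.2(b), now with $b<1$. Take $\gamma_n(ds)=T^{-2}h(s/T)\,ds$, where $h$ is continuous, odd and supported in $[-1,1]$, with $\int zh(z)\,dz=1$. Then

$$TJ(\gamma_n)=\int\frac{\{Eh(z-\varepsilon/T)\}^2}{T^2f(Tz)}\,dz\longrightarrow\pi\int z^2h(z)^2\,dz.$$

Dominated convergence applies because $|Eh(z-\varepsilon/T)|\le C/(1+z^2)$ and $\{T^2f(Tz)\}^{-1}\le C(1+z^2)$. The infimum of $\int z^2h^2$ is $1/2$, approached as $zh(z)$ tends to $1/2$ in $L^2[-1,1]$. Lemma 5.2 therefore gives

$$\liminf\frac{n\mathscr R_n(g_1)}{\log\log n}\ge\frac{4b^2}{\pi^2}.$$

Let $b\uparrow1$. $\square$

**REMARK 4.** The exponent $(\alpha-1)(2-\alpha)/\alpha$ is largest at $\alpha=\sqrt2$, where it equals $3-2\sqrt2$. Two effects compete. A smoother density forces an estimator to stay nearly unbiased over a longer interval, while a heavier tail makes a given interval more costly. For $\alpha<1$ the density is not analytic, and a bounded function can be exactly unbiased on $[-M,M]$.

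## APPENDIX

**PROOF OF LEMMA 3.1.** Let $d=2k$ and $P(x)=\sum_{j\le d}c_jr^jx^j$. Then $|P|\le\delta+Ar^{2k}$ on a subset of $[0,1]$ of measure at least $1/2$. A maximal $1/(8d)$-separated subset of it has at least $2d$ points. So it contains points $x_0<\dots<x_d$ with $|x_i-x_j|\ge|i-j|/(8d)$.

The absolute coefficients of the $i$th Lagrange polynomial for these points sum to at most $2^d(8d)^d/\{i!(d-i)!\}$. Summing over $i$ gives $(32d)^d/d!\le(32e)^d=C_0^k$. Thus $|c_j|r^j\le C_0^k(\delta+Ar^{2k})$, and the result follows for $j\le k$. $\square$

**PROOF OF LEMMA 6.1.** Write $\hat u(\omega)=\int e^{-i\omega x}u(x)\,dx$. If $u$ is continuous and integrable and $e^{|\omega|^\alpha}\hat u$ is integrable, then the inverse Fourier transform $\psi$ of the latter is bounded and satisfies $E\psi(\theta+\varepsilon)=u(\theta)$. We call $\psi$ the deconvolution of $u$.

*The case $\alpha<1$.* Let $\rho$ be the convolution, over $j\ge1$, of the uniform densities on $[-Dj^{-1/\alpha},Dj^{-1/\alpha}]$. It is even and has compact support. Also $|\hat\rho(\omega)|\le2^{-\lfloor(D|\omega|/2)^\alpha\rfloor}\le2e^{-2|\omega|^\alpha}$ for large $D$.

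Let $u$ be the convolution of $\rho$ with $x\,\mathrm I(|x|\le T)$. For a large fixed $T$, we have $u(\theta)=\theta$ on $[-M,M]$. The deconvolution of $u$ is the required function.

*The case $\alpha=1$.* Put $\Lambda=(\log n)^b$ and $T=(2b/\pi)\log\Lambda$, and let

$$s(z)=\operatorname{sech}\frac{\pi z}{2b},\qquad\varphi=1-e^{-\Lambda s},\qquad u(x)=x\varphi(x).$$

On $[-M,M]$ we have $|u(x)-x|\le Me^{-c\Lambda}=o(1/n)$. Since $0\le\varphi(x)\le\min(1,2\Lambda e^{-\pi|x|/(2b)})$,

$$\|\varphi\|_2^2\le\|\varphi\|_1\le2T+O(1).$$

Fix $b'\in(1,b)$. For $z=x+iy$ with $|y|\le b'$, we have $\operatorname{Re}s\asymp|s|\asymp e^{-\pi|x|/(2b)}$ and $|s'|\le C|s|$. Therefore $\int|\varphi'(x\pm ib')|\,dx\le C$, uniformly in $n$. Shifting the contour gives

$$|\hat\varphi(\omega)|\le C\min\big(T,\ |\omega|^{-1}e^{-b'|\omega|}\big).$$

For each $n$, the same shift gives $\hat u(\omega)=O(e^{-b'|\omega|})$.

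Let $\psi_n$ and $\varphi_1$ be the deconvolutions of $u$ and $\varphi$. The last display implies $\|\hat\varphi_1\|_1=O(\log T)$ and $\|\varphi_1-\varphi\|_2=O(1)$. From

$$\hat\psi_n=ie^{|\omega|}\hat\varphi'=i(\hat\varphi_1)'-i\operatorname{sign}(\omega)\hat\varphi_1,$$

where primes denote derivatives in $\omega$, we obtain $\psi_n(x)=(x-\theta)\varphi_1(x)+O(\log T)$, uniformly in $x$ and $|\theta|\le M$. Since $y^2g_1(y)\le1/\pi$,

$$\{E\psi_n(\theta+\varepsilon)^2\}^{1/2}\le\pi^{-1/2}\|\varphi_1\|_2+O(\log T)\le(1+o(1))(2T/\pi)^{1/2}.$$

This is the stated bound.

*The case $1<\alpha<2$.* Let $p=\alpha/(\alpha-1)$. By Gelfand and Shilov [(1968), Chapter IV], there is a nonzero entire function satisfying

$$|\rho(x+iy)|\le C\exp(-c|x|^p+C|y|^p).\tag{14}$$

Replacing $\rho(z)$ by $\rho(z)\overline{\rho(\bar z)}$, symmetrizing and normalizing, we may take it to be an even density on the real line. A contour shift gives $|\hat\rho|+|\hat\rho'|\le Ce^{-c|\omega|^\alpha}$, and after a dilation the exponent may be taken to be $-2|\omega|^\alpha$.

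Let $\kappa$ be the deconvolution of $\rho$. It is even, and it is integrable because $\hat\kappa$ and its derivative lie in $L^2$. Put

$$k=\lceil2pk_n\rceil,\qquad R=k^{1/p},\qquad T=DR,\qquad\psi^{(0)}=\kappa*\chi_T,$$

where $D$ is a large constant. Then $|\psi^{(0)}(x)|\le\|\kappa\|_1\min(|x|,T)$, and

$$E\psi^{(0)}(\theta+\varepsilon)=\theta+\Delta(\theta),\qquad\Delta(z)=\int\{\chi_T(t)-t\}\rho(z-t)\,dt.$$

Given any $\Gamma>2$, (14) allows us to choose $D$ so that $|\Delta(z)|\le e^{-\Gamma k}$ on $|z|\le R$ for large $n$.

We now remove most of this bias. Let $Q$ be the Taylor polynomial of degree $k$ of $\Delta(z)e^{kz^2/R^2}$, and let $r(z)=Q(z)e^{-kz^2/R^2}$. Cauchy's estimates give

$$\sup_{|\theta|\le M}|\Delta(\theta)-r(\theta)|\le2(M/R)^{k+1}=n^{-2+o(1)}$$

and $|Q(z)|\le e^{-(\Gamma-1)k}(1+|z|/R)^k$. Hence

$$|r(x+iy)|\le e^{-(\Gamma-2)k}\exp\{-kx^2/(2R^2)+2ky^2/R^2\}.$$

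Shifting the contour by $|\omega|R^2/(4k)$ gives $|\hat r(\omega)|\le CRe^{-(\Gamma-2)k}e^{-R^2\omega^2/(8k)}$. With the substitution $\omega=k^{1/\alpha}t$,

$$\int e^{|\omega|^\alpha}|\hat r(\omega)|\,d\omega\le Cke^{-(\Gamma-2)k}\int e^{k(|t|^\alpha-t^2/8)}\,dt.$$

Since $\alpha<2$, the right side tends to 0 if $\Gamma$ is large enough. The deconvolution $\psi^{(1)}$ of $r$ is then uniformly bounded.

The function $\psi_n=\psi^{(0)}-\psi^{(1)}$ has bias $O(1/n)$ on $[-M,M]$, and

$$E\psi_n(\theta+\varepsilon)^2\le C\{1+V_{g_\alpha}(T)\}\le CT^{2-\alpha}\le Ck_n^{(2-\alpha)/p}.\qquad\square$$
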